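\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amsthm, amsfonts}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\convd}{\stackrel{\mathcal D}{\rightarrow}}

\begin{document}
\title{A short proof of asymptotic normality\\ in decompounding under Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound Poisson process of known intensity, perturbed by an independent Brownian motion, is observed at
integer times. Gugushvili (2007) showed that a Fourier inversion estimator of its jump size density is
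asymptotically normal at a fixed point. We give a short, self-contained proof of this theorem. It combines a
linearisation inequality valid for every sample, an elementary bound on the empirical characteristic function
and the central limit theorem for bounded variables. The jumps need only a finite mean, in place of a moment
of order greater than $3/2$, and no smoothness of their density is required.
\end{abstract}

\section{Introduction}
\label{intro}

Consider the sum of a compound Poisson process, with known intensity $\lambda>0$ and unknown jump size density
$f$, and an independent standard Brownian motion. Its increments $X_1,\ldots,X_n$ over unit time intervals are
independent copies of
\[
X=\sum_{k=1}^{N}W_k+Z.
\]
Here $N$ is Poisson with mean $\lambda$, the $W_k$ have density $f$, $Z$ is standard normal, and all these
variables are independent. The task is to recover $f$ from $X_1,\ldots,X_n$.

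Without $Z$ this is the decompounding problem of \citet{bugr}, for which \citet{egs} studied a kernel type
density estimator. The model with Gaussian noise was treated by \citet{gug07}, whose main result
(Theorem~2.2 there) is the pointwise asymptotic normality of the estimator recalled below. We know of no other
proof of that theorem. The later papers \citet{gug09,gug12} concern risk bounds. The closest limit theorems are
those of \citet{eu04,eu05}, for the linear problem of deconvolution, and of \citet{soehl}, for calibration of a
L\'evy model from option prices observed in Gaussian white noise. Our purpose is to give a simpler proof of
Gugushvili's theorem.

The characteristic functions $\phi_X$ of $X$ and $\phi_f$ of $W_1$ are related by
\begin{equation}
\label{phix}
\phi_X(t)=e^{-\lambda+\lambda\phi_f(t)-t^2/2}.
\end{equation}
Solve for $\phi_f$, replace $\phi_X$ by $\phi_{emp}(t)=n^{-1}\sum_{j=1}^n e^{itX_j}$, and invert the Fourier
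transform over $[-1/h,1/h]$, where $h=h_n>0$ is a bandwidth. This cut-off amounts to smoothing with the sinc
kernel, and leads to
\begin{equation}
\label{fnh}
f_{nh}(x)=\frac{1}{2\pi\lambda}\int_{-1/h}^{1/h}e^{-itx}\Log\bigl(\phi_{emp}(t)e^{\lambda+t^2/2}\bigr)\,dt.
\end{equation}
The symbol $\Log$ stands for the distinguished logarithm: the unique logarithm that is continuous in $t$ and
equals $\lambda$ at $t=0$. By uniqueness its values at $t$ and $-t$ are conjugate, so $f_{nh}(x)$ is real. If
$\phi_{emp}$ has a zero in $[-1/h,1/h]$, there is no such logarithm, and $f_{nh}(x)$ is given any fixed real
value. The estimator of \citet{gug07} is the truncated version
\begin{equation}
\label{hatfnh}
\hat f_{nh}(x)=(M_n\wedge f_{nh}(x))\vee(-M_n).
\end{equation}

We work under three conditions.

\begin{cnd}
\label{cf}
The jumps have a finite mean: $\int|u|f(u)\,du<\infty$.
\end{cnd}

\begin{cnd}
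\label{ch}
As $n\to\infty$, we have $h\to0$ and $h^2\log n\to\infty$.
\end{cnd}

\begin{cnd}
\label{cm}
The truncation level is $M_n=C\log n$ for a constant $C>0$.
\end{cnd}

Condition \ref{cf} gives $\ex|X|\leq\lambda\ex|W_1|+\ex|Z|<\infty$. By Conditions \ref{ch} and \ref{cm}, each of
$1/h$, $e^{1/h^2}$ and $M_n$ is $n^{o(1)}$, and $hM_n\to\infty$.

\begin{rem}
\label{compare}
These conditions follow from those of \citet{gug07}. That paper has the same $M_n$, assumes that $\phi_f$ and
$|u|^\rho f(u)$ are integrable for some $\rho>3/2$, and takes $h\sim(\log n)^{-\beta}$ with $0<\beta<1/2$.
(Positivity of $\beta$, that is $h\to0$, is implicit in the statement there and is used in the proof.)
\end{rem}

Section \ref{results} states the theorem and compares our argument with earlier ones. Section \ref{proofs}
contains the proofs.

\section{Main result}
\label{results}

The existence of the logarithm, the effect of the truncation and the error of linearisation will all be
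controlled by one quantity, the largest relative error of $\phi_{emp}$. Put
\[
D_n(t)=\frac{\phi_{emp}(t)}{\phi_X(t)}-1,\qquad d_n=\sup_{|t|\leq1/h}|D_n(t)|.
\]

\begin{prop}
\label{sup}
Under Condition \ref{cf}, for all $n\geq1$ and $h>0$,
\begin{equation}
\label{cube}
\ex\Bigl[\sup_{|t|\leq1/h}|\phi_{emp}(t)-\phi_X(t)|^3\Bigr]\leq\frac{24\ex|X|}{nh}.
\end{equation}
If Condition \ref{ch} holds as well, then $\ex[d_n^2]\leq n^{-2/3+o(1)}$.
\end{prop}

In particular, with probability tending to one we have $d_n<1$, and then the logarithm in \eqref{fnh} exists.
By Remark \ref{compare}, the next statement contains Theorem~2.2 of \citet{gug07}.

\begin{thm}
\label{main}
Under Conditions \ref{cf}--\ref{cm}, for each fixed $x\in\mathbb R$ the estimator \eqref{hatfnh} satisfies
\[
\frac{\sqrt n}{he^{1/(2h^2)}}\bigl(\hat f_{nh}(x)-\ex[\hat f_{nh}(x)]\bigr)\convd
\mathcal N\Bigl(0,\frac{e^{2\lambda}}{2\pi^2\lambda^2}\Bigr),\qquad n\to\infty.
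\]
\end{thm}

\begin{rem}
The original proof isolates an exceptional event and carries its indicator through a succession of
decompositions. The probability of the event is bounded by combining an exponential inequality of
\citet{devroye}, and details of its proof, with moment inequalities of \citet{bahr} and \citet{dj}. This is
where $\rho>3/2$ enters. The truncation is handled by a winding argument, the quadratic remainder by Parseval's
identity and a variance bound for kernel estimators, and the linear term by reduction to a deconvolution
estimator, for which expansions and an equidistribution lemma are taken from \citet{eu04}.

None of those results is needed here. The single inequality \eqref{key} below, which holds for every sample,
deals with the exceptional event, the truncation and the remainder together. It leaves us to show that
$\ex[d_n^2]$ decays like some power of $n$ faster than $n^{-1/2}$. Sharper uniform bounds on $\phi_{emp}$ are
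available from empirical process theory, see \citet[Theorem~4.1]{nr}, but \eqref{cube} is enough, and it
requires only the variance of a sample mean.
\end{rem}

\begin{rem}
Several of the ideas are borrowed. Linearising the logarithm is the strategy of \citet{gug07}. It is also used
by \citet{br} and \citet{soehl}, who trim the logarithm to control the remainder, and by \citet{coca}, who
exploits the additivity of distinguished logarithms as we do. That a Gaussian deconvolution estimator behaves
like a sum of cosines is due to \citet{eu05}. So is the substitution in Lemma \ref{linear}, which \citet{gug07}
applies to an error term and we apply to the whole linear term. Bounding a supremum by integrating the
derivative of a power is the classical way to prove one-dimensional Gagliardo--Nirenberg inequalities.
\end{rem}

\begin{rem}
The bias can be read off from the same proof. If $\phi_f$ is integrable and $f$ is taken continuous, then
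\eqref{decomp}, \eqref{meanR} and Fourier inversion give
\[
\bigl|\ex[\hat f_{nh}(x)]-f(x)\bigr|\leq\frac1\pi\int_{1/h}^\infty|\phi_f(t)|\,dt+n^{-2/3+o(1)}.
\]
Inserting the tail bounds on $\phi_f$ assumed in Proposition~2.2 of \citet{gug07} yields both parts of that
proposition.
\end{rem}

\section{Proofs}
\label{proofs}

\begin{proof}[Proof of Proposition \ref{sup}]
Let $g=\phi_{emp}-\phi_X$. This function is continuously differentiable, with $g(0)=0$, $|g(-t)|=|g(t)|$ and
$|g'|\leq n^{-1}\sum_{j}(|X_j|+\ex|X|)$. The identity $g(t)^3=3\int_0^t g(s)^2g'(s)\,ds$ therefore gives
\begin{equation}
\label{ftc}
\sup_{|t|\leq1/h}|g(t)|^3\leq\frac3n\sum_{j=1}^n\bigl(|X_j|+\ex|X|\bigr)\int_0^{1/h}|g(s)|^2\,ds.
\end{equation}
Given $X_j$, the sum $ng(s)$ consists of one constant of modulus at most $2$ and $n-1$ independent centred terms
of variance at most $1$. Hence
\[
\ex\bigl[|g(s)|^2\bigm|X_j\bigr]\leq\frac{4+(n-1)}{n^2}\leq\frac4n.
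\]
Take expectations in \eqref{ftc}, conditioning on $X_j$ in the $j$th term, to obtain \eqref{cube}.

By \eqref{phix}, $|\phi_X(t)|\geq e^{-2\lambda-1/(2h^2)}$ for $|t|\leq1/h$. So Jensen's inequality and
Condition \ref{ch} give
\[
\ex[d_n^2]\leq e^{4\lambda+1/h^2}\Bigl(\frac{24\ex|X|}{nh}\Bigr)^{2/3}=n^{-2/3+o(1)}.\qedhere
\]
\end{proof}

Now fix $x$ and write $\zeta_n=\sqrt n\,h^{-1}e^{-1/(2h^2)}$. For a continuous function $\psi$ on $[-1/h,1/h]$
set
\[
J(\psi)=\frac{1}{2\pi\lambda}\int_{-1/h}^{1/h}e^{-itx}\psi(t)\,dt.
\]
The linear part of the estimator will be $J(D_n)$.

\begin{lem}
\label{linear}
The variable $J(D_n)$ is real and has mean zero. If $h\to0$ as $n\to\infty$, then
$\zeta_nJ(D_n)\convd\mathcal N\bigl(0,e^{2\lambda}/(2\pi^2\lambda^2)\bigr)$.
\end{lem}

\begin{proof}
Pairing $t$ with $-t$, we have $J(D_n)=n^{-1}\sum_j(\xi_{nj}-\ex[\xi_{nj}])$, where
\[
\xi_{nj}=\frac{1}{\pi\lambda}\re\int_0^{1/h}\frac{e^{it(X_j-x)}}{\phi_X(t)}\,dt.
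\]
This proves the first claim. Insert \eqref{phix} and substitute $t=1/h-hv$ to get
\begin{equation}
\label{sum}
\zeta_nJ(D_n)=\frac{e^\lambda}{\pi\lambda}\,\frac{1}{\sqrt n}\sum_{j=1}^n\bigl(V_{nj}-\ex[V_{nj}]\bigr),
\end{equation}
where $V_{nj}=\re\bigl(e^{i(X_j-x)/h}A_h(X_j-x)\bigr)$ and
\[
A_h(u)=\int_0^{1/h^2}\exp\Bigl(-v+\frac{h^2v^2}{2}-ihvu-\lambda\phi_f\Bigl(\frac1h-hv\Bigr)\Bigr)\,dv.
\]
Since $h^2v\leq1$, the integrand has modulus at most $e^{\lambda-v/2}$. For fixed $u$ and $v$ it tends to
$e^{-v}$, by the Riemann--Lebesgue lemma. Thus $|A_h|\leq2e^\lambda$, and $A_h(u)\to1$ for every $u$ by dominated
convergence.

It follows that $V_{n1}-\cos((X_1-x)/h)$ tends to zero boundedly, and hence in $L^2$. Moreover,
\[
\Bigl|\ex\cos\frac{X_1-x}{h}\Bigr|\leq|\phi_X(1/h)|\to0,\qquad
\Bigl|\ex\cos^2\frac{X_1-x}{h}-\frac12\Bigr|\leq\frac12|\phi_X(2/h)|\to0.
\]
Therefore $\var[V_{n1}]\to1/2$. For each $n$ the $V_{nj}$ are i.i.d.\ and bounded by $2e^\lambda$, so Lindeberg's
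central limit theorem gives $n^{-1/2}\sum_j(V_{nj}-\ex[V_{nj}])\convd\mathcal N(0,1/2)$. With \eqref{sum} this
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Define $R_n$ by
\begin{equation}
\label{decomp}
\hat f_{nh}(x)=J(\lambda\phi_f)+J(D_n)+R_n.
\end{equation}
Let $K=1/(\pi\lambda h)$, so that $|J(\psi)|\leq K\sup|\psi|$. As $hM_n\to\infty$, we may assume $n$ so large
that $K(\lambda+1)\leq M_n$. We claim that, for every sample,
\begin{equation}
\label{key}
|R_n|\leq10M_nd_n^2.
\end{equation}

If $d_n>1/2$, bound the three other terms of \eqref{decomp} separately:
\[
|R_n|\leq M_n+K\lambda+Kd_n\leq M_n(2+d_n)\leq10M_nd_n^2.
\]

If $d_n\leq1/2$, consider $\lambda\phi_f+\log(1+D_n)$, where $\log$ is the principal branch. This function is
continuous on $[-1/h,1/h]$ and equals $\lambda$ at $0$, and by \eqref{phix} its exponential is
$\phi_{emp}(t)e^{\lambda+t^2/2}$. So it is the distinguished logarithm in \eqref{fnh}. Its modulus is at most
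$\lambda+1$, because $|\log(1+z)-z|\leq|z|^2$ for $|z|\leq1/2$. Hence $|f_{nh}(x)|\leq K(\lambda+1)\leq M_n$, the
truncation has no effect, and
\[
|R_n|=\bigl|J\bigl(\log(1+D_n)-D_n\bigr)\bigr|\leq Kd_n^2\leq M_nd_n^2.
\]
This proves \eqref{key}.

From \eqref{key} and Proposition \ref{sup},
\begin{equation}
\label{meanR}
\ex|R_n|\leq n^{-2/3+o(1)}.
\end{equation}
In \eqref{decomp} the term $J(\lambda\phi_f)$ is deterministic and $J(D_n)$ has mean zero, so
\[
\zeta_n\bigl(\hat f_{nh}(x)-\ex[\hat f_{nh}(x)]\bigr)=\zeta_nJ(D_n)+\zeta_n\bigl(R_n-\ex[R_n]\bigr).
\]
Since $\zeta_n=n^{1/2+o(1)}$, the last term tends to zero in $L^1$ by \eqref{meanR}. Lemma \ref{linear} and
Slutsky's theorem finish the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Belomestny and Rei\ss(2006)]{br}
D.~Belomestny and M.~Rei\ss. Spectral calibration of exponential L\'evy models.
\emph{Finance Stoch.}, 10:449--474, 2006.

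\bibitem[Buchmann and Gr\"ubel(2003)]{bugr}
B.~Buchmann and R.~Gr\"ubel. Decompounding: an estimation problem for Poisson random sums.
\emph{Ann. Statist.}, 31:1054--1074, 2003.

\bibitem[Coca(2018)]{coca}
A.~J. Coca. Adaptive nonparametric estimation for compound Poisson processes robust to the
discrete-observation scheme. arXiv:1803.09849, 2018.

\bibitem[Devroye(1994)]{devroye}
L.~Devroye. On the non-consistency of an estimate of Chiu.
\emph{Statist. Probab. Lett.}, 20:183--188, 1994.

\bibitem[Dharmadhikari and Jogdeo(1969)]{dj}
S.~W. Dharmadhikari and K.~Jogdeo. Bounds on moments of certain random variables.
\emph{Ann. Math. Statist.}, 40:1506--1509, 1969.

\bibitem[Gugushvili(2007)]{gug07}
S.~Gugushvili. Decompounding under Gaussian noise. arXiv:0711.0719, 2007.

\bibitem[Gugushvili(2009)]{gug09}
S.~Gugushvili. Nonparametric estimation of the characteristic triplet of a discretely observed L\'evy process.
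\emph{J. Nonparametr. Stat.}, 21:321--343, 2009. arXiv:0807.3469.

\bibitem[Gugushvili(2012)]{gug12}
S.~Gugushvili. Nonparametric inference for discretely sampled L\'evy processes.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48:282--307, 2012.

\bibitem[Neumann and Rei\ss(2009)]{nr}
M.~H. Neumann and M.~Rei\ss. Nonparametric estimation for L\'evy processes from low-frequency observations.
\emph{Bernoulli}, 15:223--248, 2009. arXiv:0709.2007.

\bibitem[S\"ohl(2014)]{soehl}
J.~S\"ohl. Confidence sets in nonparametric calibration of exponential L\'evy models.
\emph{Finance Stoch.}, 18:617--649, 2014. arXiv:1202.6611.

\bibitem[van Es et~al.(2007)]{egs}
B.~van Es, S.~Gugushvili and P.~Spreij. A kernel type nonparametric density estimator for decompounding.
\emph{Bernoulli}, 13:672--694, 2007.

\bibitem[van Es and Uh(2004)]{eu04}
A.~J. van Es and H.-W. Uh. Asymptotic normality of nonparametric kernel type deconvolution density estimators:
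crossing the Cauchy boundary. \emph{J. Nonparametr. Stat.}, 16:261--277, 2004. arXiv:math/0212007.

\bibitem[van Es and Uh(2005)]{eu05}
A.~J. van Es and H.-W. Uh. Asymptotic normality of kernel-type deconvolution estimators.
\emph{Scand. J. Statist.}, 32:467--483, 2005. arXiv:math/0112032.

\bibitem[von Bahr and Esseen(1965)]{bahr}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables,
$1\leq r\leq2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\end{thebibliography}

\end{document}
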